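# Maximization of the multi-information and a product criterion for the alphabet sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multi-information of $n$ random variables is bounded by the sum of the logarithms of all alphabet sizes except the largest. For fixed $n\geqslant4$, the published criterion for attaining this bound is sufficient but not necessary. It is replaced here by a product inequality of Loomis–Whitney type. The inequality is sufficient for arbitrary sizes. It is necessary, up to a polylogarithmic factor and a bounded shift, when the sizes other than the largest are pairwise coprime. For asymptotically almost all sizes, the bound is attained if and only if the largest size exceeds the sum of the next two. An excess over this sum of the order $a^{1-1/(n-2)}$, where $a$ is the third largest size, always suffices, and the exponent is optimal.**

## I. Introduction

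Let $Z$ be a product of $n=d+2$ finite alphabets with the sizes

$$c\geqslant b\geqslant a_1\geqslant\dots\geqslant a_d\geqslant2\,,$$

and let $a\triangleq a_1$. The corresponding coordinates are denoted by $\zeta,\xi_0,\xi_1,\dots,\xi_d$. The positive product probability measures (pm's) on $Z$ form an exponential family $\mathcal E$. The information divergence of a pm $P$ from $\mathcal E$ is the *multi-information*

$$D(P\|\mathcal E)=\sum_{i=0}^dH(\xi_i)-H(\xi_0,\dots,\xi_d\,|\,\zeta)\,,$$

where $H$ is the Shannon entropy under $P$. The problem to

(A) maximize $D(P\|\mathcal E)$ over the pm's $P$ on $Z$

is the motivating instance of the maximization introduced in [2]. For general exponential families, optimality conditions and an equivalent problem on the boundary of a polytope were developed in [6], [9], [8]. Hierarchical families are treated in [7], and algorithms in [9], [1].

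The above formula implies

$$(1)\qquad D(P\|\mathcal E)\leqslant\ln(b\,a_1\cdots a_d)\,.$$

Equality holds if and only if $\xi_0,\dots,\xi_d$ are uniformly distributed functions of $\zeta$ [3, Theorem 4.3]. Thus, whenever the bound (1) is attained, the maximum and all global maximizers in (A) are known. Attainment is governed by the problem to

(C) minimize the number of atoms of a pm whose $d+1$ marginals are uniform on $b,a_1,\dots,a_d$ points.

Denoting the minimum by $K$, the bound (1) is attained if and only if $c\geqslant K$. By [3],

$$(2)\qquad b+a-\gcd(a,b)\leqslant K\leqslant K_0\,,$$

where $K_0$ counts the numbers in $(0,1]$ that are multiples of at least one of $1/b,1/a_1,\dots,1/a_d$. For pairwise coprime sizes, $K_0=b+a_1+\dots+a_d-d$.

The two bounds in (2) coincide when $n=3$, and [3, Theorem 4.4] asserts that $K=K_0$ for every $n$. This fails already for $n=4$. In fact, (C) is also known as the problem of cutting a cake for an uncertain number of guests, and a dissection recorded in [10] is a counterexample, see Section VII. The case of three consecutive sizes is discussed in [11], and no priority is claimed here for the upper bound in that case. For arbitrary sizes and $n\geqslant4$, no estimate beyond (2) seems to have been published. This work shows that $K$ is close to the lower end of (2) whenever $\gcd(a,b)$ is small compared to $a$. For pairwise coprime sizes it also finds the second-order term up to a polylogarithmic factor.

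Section II states the results. Section III collects notation and elementary constructions. Necessary conditions are derived in Section IV, and pm's with few atoms are constructed in Section V. The proofs are completed in Section VI. Section VII contains an example.

## II. Main results

From now on $d\geqslant2$. For $1\leqslant i\leqslant d$ let $\lambda_i$ be the least common multiple of $b$ and all $a_j$ with $j\neq i$, and let

$$g\triangleq\max_{1\leqslant i\leqslant d}\gcd(a_i,\lambda_i)\,.$$

Thus, $g=1$ if $b,a_1,\dots,a_d$ are pairwise coprime.

**Theorem 1.** *(i) If the bound* (1) *is attained then $c\geqslant b+a-g$ and*

$$(3)\qquad\prod_{i=1}^d\,(c-b-a_i+2g)\geqslant(48g)^{-d}\,a^{d-1}\,.$$

*(ii) There is a constant $C_d$, depending only on $d$, such that the bound* (1) *is attained whenever $c>b+a$ and*

$$(4)\qquad\prod_{i=1}^d\,(c-b-a_i)\geqslant C_d\,(a\ln^4a)^{d-1}\,.$$

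To express this in terms of $K$, let $E$ be the positive solution of $\prod_{i=1}^d(E+a-a_i)=a^{d-1}$. The first factor is $E$ and the others increase with $E$. Hence, enlarging $C_d$ if necessary,

$$(48g)^{-d}E-2g\;\leqslant\;K-b-a\;\leqslant\;C_d(\ln a)^{4d-4}E+1\,.$$

In the worst case the logarithms are not needed.

**Theorem 2.** *For arbitrary sizes,*

$$K\leqslant b+a+6d\,a^{1-1/d}\,.$$

*If $d$ is fixed and $a_d,\dots,a_1,b$ are consecutive integers tending to infinity then $K-b-a$ has the exact order $a^{1-1/d}$.*

For typical sizes the excess is much smaller, and only the three largest alphabets matter.

**Corollary 1.** *Let $n\geqslant4$ be fixed and let the $n$ sizes be drawn independently and uniformly from $\{2,\dots,N\}$. With probability tending to one as $N\to\infty$,*

$$|K-b-a|\leqslant(\ln N)^{5d}\,,$$

*and the bound* (1) *is attained if and only if $c>a+b$.*

The probability of attainment therefore tends to $2^{2-n}$. The formula $K=K_0$ would give $1/(n-1)!$ instead.

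Some unbounded factor in (4) is unavoidable.

**Theorem 3.** *If $d$ is fixed and $b\to\infty$ while $b/a_2$ and $g$ remain bounded then $K-b-a\to\infty$.*

Applied to pairwise coprime sizes with $a_2\leqslant a/2$, this shows that $\ln^4a$ in (4) cannot be replaced by a constant. The optimal factor is not determined here, nor is the maximum in (A) when $c<K$.

*Remark 1.* By [8, eq. (3)], the same results describe when the entropy difference maximized in the problem (B) of [8] reaches the value $\ln(b\,a_1\cdots a_d-1)$ for the family $\mathcal E$.

## III. Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\{x\}$ denote the fractional part of $x$, and let $\pi_i\colon\mathbb T^d\to\mathbb T^{d-1}$ omit the $i$-th coordinate. The functional form of the Loomis–Whitney inequality [5], [4] states that finitely supported functions $f_i\geqslant0$ on $\mathbb T^{d-1}$ satisfy

$$(5)\qquad\sum_{y\in\mathbb T^d}\prod_{i=1}^df_i(\pi_iy)^{1/(d-1)}\leqslant\prod_{i=1}^d\Big(\sum f_i\Big)^{1/(d-1)}.$$

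Upper bounds on $K$ are obtained by cutting $b$ disjoint intervals of length one, called *units*, into *pieces*. A *portion* is a set of pieces, and its length is their total length. A portion of length $t_i\triangleq b/a_i$ is an *$i$-share*.

Suppose that for every $i$ the pieces can be partitioned into $a_i$ $i$-shares. Choose a piece with probability proportional to its length, and record its unit and its $d$ shares. The resulting pm is feasible in (C), so $K$ is at most the number of pieces.

A *list* is a finite indexed family of elements of $\mathbb T$. Its size $|X|$ counts repetitions, and $X+Y$ is the list of all $|X||Y|$ sums. A list $X$ with $|X|\leqslant b$ prescribes cuts: each entry $x$ is assigned its own unit, which is cut into a left piece of length $\{x\}$ and a right piece of length $1-\{x\}$. Each of the remaining units is a single piece. Pieces of length zero are allowed. Any unit, cut or not, can be used *whole*, by placing all of it into one portion.

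**Lemma 1.** *If for each $i$ the pieces prescribed by $X$ contain at least $a_i-r$ disjoint $i$-shares, where $r\geqslant0$, then $K\leqslant b+|X|+dr$.*

*Proof:* For given $i$, line up the pieces outside these shares and cut at the multiples of $t_i$. At most $r$ new cuts complete the partition into $i$-shares. Make these cuts for all $i$. Each adds at most one piece, and no share is destroyed by a refinement. ∎

**Lemma 2.** *Let $x_0,\dots,x_r$ be real numbers with $x_j-x_{j-1}\geqslant1$ for $1\leqslant j\leqslant r$.*

*(i) The units cut at $x_0,\dots,x_r$, together with whole units, yield disjoint portions of the lengths $x_j-x_{j-1}$. Fewer than $x_r-x_0+2$ units are involved.*

*(ii) If $x_r-x_0$ is an integer then the cuts $x_0,\dots,x_{r-1}$ suffice, and the portions exhaust all the units involved.*

*Proof:* The points $x_j$ belong to different intervals $[k,k+1)$, $k\in\mathbb Z$. Place the cut units on these intervals and whole units between them. The portions are $[x_{j-1},x_j)$. For *(ii)*, do the same on the circle $\mathbb R/(x_r-x_0)\mathbb Z$. ∎

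A list $X$ is *$R$-doubling* if at least $|X|/R$ of its entries can be mapped injectively to entries of $X$ so that the image $x^*$ of $x$ has the value $2x$. A progression $0,t,\dots,(m-1)t$ is $2$-doubling. The sum of an $R$-doubling and an $R'$-doubling list is $RR'$-doubling.

## IV. Necessary conditions

In this section $P$ is a minimizer in (C) and $\Omega$ is the set of its $K$ atoms. The coordinates partition $\Omega$ into $\mathcal A_0,\dots,\mathcal A_d$. The blocks of $\mathcal A_0$ have the mass $1/b$, and those of $\mathcal A_i$, $i\geqslant1$, the mass $1/a_i$.

Define $\varphi=(\varphi_1,\dots,\varphi_d)\colon\Omega\to\mathbb T^d$ by $\varphi_i(\omega)=\lambda_iP(\omega)$ modulo one. For $A\in\mathcal A_j$,

$$(6)\qquad\sum_{\omega\in A}\varphi_i(\omega)=\begin{cases}\alpha_i\,,&j=i\,,\\0\,,&j\neq i\,,\end{cases}$$

where $\alpha_i=\lambda_i/a_i$ has order at least $a_i/g$ in $\mathbb T$.

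As in the argument of [3] for three variables, let $G_i$, $1\leqslant i\leqslant d$, be the bipartite multigraph with the vertex classes $\mathcal A_0$ and $\mathcal A_i$ in which every atom joins its two blocks. The edges are directed towards $\mathcal A_i$. For a set $T$ of vertices, the mass entering $T$ minus the mass leaving it equals

$$(7)\qquad|T\cap\mathcal A_i|/a_i-|T\cap\mathcal A_0|/b\,.$$

The mass of a component of $G_i$ is a multiple of both $1/a_i$ and $1/b$. Hence there are at most $\gcd(a_i,b)\leqslant g$ components, and the cycle rank $e_i$ of $G_i$ satisfies

$$(8)\qquad0\leqslant e_i\leqslant K-b-a_i+g\,.$$

The *core* of $G_i$ is what remains after repeatedly deleting vertices of degree at most one. Its edges split into *threads*. These are the maximal paths, possibly closed, whose inner vertices have degree two in the core.

When a thread is traversed along the edges $\omega_1,\dots,\omega_r$, its *signed masses* are $y_s=\pm P(\omega_s)$. The sign is plus if $\omega_s$ is traversed in its direction. The signs alternate.

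**Lemma 3.** *Let $i\neq j$ belong to $\{1,\dots,d\}$.*

*(i) The graph $G_i$ has at most $3e_i$ threads.*

*(ii) The function $\varphi_j$ vanishes on the edges outside the core of $G_i$.*

*(iii) Along a thread of $G_i$, the signed masses $y_s$ lie in one coset of $(a_ib)^{-1}\mathbb Z$. Modulo one, $\lambda_jy_s$ is constant, and $\lambda_iy_s$ takes no value more than $4g$ times.*

*Proof:* The core has the cycle rank $e_i$. A component of the core with the cycle rank one is a single thread. In a component with the cycle rank $e\geqslant2$, suppress the vertices of degree two. All degrees are then at least three, so at most $3(e-1)$ edges are left. This proves *(i)*.

An edge outside the core is a bridge. By (7), its mass belongs to $a_i^{-1}\mathbb Z+b^{-1}\mathbb Z$. Since $a_i$ and $b$ divide $\lambda_j$, *(ii)* follows.

Let $T_s$ consist of the inner vertex between $\omega_s$ and $\omega_{s+1}$ and of the deleted trees attached to it. Only these two edges join $T_s$ to its complement, so $y_s-y_{s+1}$ is given by (7) with $T=T_s$. Therefore

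$$y_1-y_s\in k_s/a_i+b^{-1}\mathbb Z\,,\qquad k_s=\sum_{s'<s}|T_{s'}\cap\mathcal A_i|\,.$$

This gives the first two assertions of *(iii)*.

The sets $T_s$ are disjoint, and every second inner vertex belongs to $\mathcal A_i$. Thus $0\leqslant k_s\leqslant a_i$, and no value of $k_s$ occurs more than twice. Finally, $\lambda_i(y_1-y_s)=k_s\alpha_i$ in $\mathbb T$, and at most $g+1$ integers $k\in[0,a_i]$ have the same $k\alpha_i$. Since $2(g+1)\leqslant4g$, the last assertion follows. ∎

**Lemma 4.** *If $b+a_1+a_2-2g-K$ is positive then*

$$(b+a_1+a_2-2g-K)^{d-1}\leqslant(24g)^d\,e_1\cdots e_d\,.$$

*Proof:* Let $S_i=\{\omega\colon\varphi_i(\omega)\neq0\}$, and let $b_i$ blocks of $\mathcal A_0$ meet $S_i$. Consider the subgraph of $G_i$ with the edge set $S_i$, on these $b_i$ blocks and all blocks of $\mathcal A_i$. Each component contains some number $r\geqslant1$ of blocks of $\mathcal A_i$. Summing $\varphi_i$ over its edges from both sides gives $r\alpha_i=0$, by (6). Hence $r\geqslant a_i/g$, there are at most $g$ components, and

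$$|S_i|\geqslant a_i+b_i-g\,.$$

At least $b-b_1-b_2$ blocks of $\mathcal A_0$ avoid $S_1\cup S_2$, so $|S_1\cup S_2|\leqslant K-b+b_1+b_2$. It follows that $W=S_1\cap S_2$ satisfies

$$(9)\qquad|W|\geqslant b+a_1+a_2-2g-K\,.$$

By Lemma 3*(ii)*, $W$ is contained in the core of every $G_i$.

Let $\mu(y)$ count the atoms $\omega\in W$ with $\varphi(\omega)=y$. By Lemma 3*(iii)*, a thread of $G_i$ with either of its two orientations has a constant vector $(\lambda_jy_s)_{j\neq i}\in\mathbb T^{d-1}$. Let $f_i(x)$ count the oriented threads whose vector is $x$. Then $\sum f_i\leqslant6e_i$.

Every edge of the core has the plus sign in one orientation of its thread. Lemma 3*(iii)* therefore implies $\mu(y)\leqslant4g\,f_i(\pi_iy)$ for each $i$. Since $\mu$ is integer-valued, (5) gives

$$|W|\leqslant\sum_y\mu(y)^{d/(d-1)}\leqslant\sum_y\prod_{i=1}^d\big[4g\,f_i(\pi_iy)\big]^{1/(d-1)}\leqslant\prod_{i=1}^d(24g\,e_i)^{1/(d-1)}.$$

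This combines with (9) to the assertion. ∎

## V. Constructions

The cuts will form a sum $X=\Theta_1+\dots+\Theta_d$ of size about $a$. For each $i$, the list $X$ is then a union of translates of $\Theta_i$, and the same cuts serve all $d$ partitions.

The simplest choice of $\Theta_i$ is a progression with the difference $t_i$. It suffices for Theorem 2, but wastes material at both ends of every translate. For Theorem 1 this waste is converted to shares in logarithmically many rounds.

Until Lemma 8, an index $i$ with $t=t_i>1$ and an integer $L\geqslant9$ are fixed, and a share means an $i$-share. Three cases are distinguished, with

$$w\triangleq\begin{cases}2t-2\,,&1<t\leqslant7/4\,,&\text{case (a)},\\5-2t\,,&7/4<t<9/4\,,&\text{case (b)},\\2\,,&t\geqslant9/4\,,&\text{case (c)}.\end{cases}$$

Let $\gamma=t-w$ and $\eta=w/(4L)$. In all cases $0<w\leqslant2$, $\gamma\geqslant1/4$ and $t-w/2\geqslant1$. In the cases (b) and (c), also $w\geqslant1/2$.

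**Lemma 5.** *Let $v,v'\geqslant\eta$, $v+v'=w$ and $0\leqslant z<\eta/2$. Two disjoint portions of the lengths $v$ and $v'$ can be extracted*

*(a) from two shares of Lemma 2 that begin at the cuts $z-v/2$ and $z-v'/2$, leaving two whole units;*

*(b) from five units cut at $z\pm v/2$, $z\pm v'/2$ and $2z+1/2$, leaving two shares;*

*(c) from two units cut at $z-v/2$ and $z-v'/2$, leaving nothing,*

*in the respective cases.*

*Proof:* It suffices to find four pieces of the lengths $v/2\pm z$ and $v'/2\pm z$. These numbers lie in $(0,w/2)\subseteq(0,1)$.

In the case (a), $t=1+w/2$. The first share consists of a piece of length $v/2-z$, a whole unit, and a piece of length $v'/2+z$. The second share is analogous, with $v$ and $v'$ interchanged.

In the case (c), $w/2=1$ and the four pieces make up the two units.

In the case (b), each of the first four units contains one of the pieces. The other six pieces form two triples with the lengths

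$$(1-v/2\mp z)+(1-v'/2\mp z)+(1/2\pm2z)=(5-w)/2=t\,.\qquad∎$$

An application of Lemma 5 is called an *exchange*.

**Lemma 6.** *For $u_0\in[t-w/2,\,t-w/4]$ there exist $u_1,\dots,u_L\in[\eta,w-\eta]$ and positive integers $p_1,\dots,p_L$, at most eight of them equal to one, such that*

$$(10)\qquad p_\ell\,u_{\ell-1}+(w-u_\ell)=t\,,\qquad1\leqslant\ell\leqslant L\,.$$

*Proof:* Let $p_\ell$ be the least positive integer for which $u_\ell=p_\ell u_{\ell-1}-\gamma$ is at least $\eta$. Then (10) holds, $p_1=1$ and $u_1\leqslant3w/4$.

If $p_\ell=1$ then $u_\ell=u_{\ell-1}-\gamma$. Otherwise $u_\ell<u_{\ell-1}+\eta$, by minimality. Hence

$$u_\ell\leqslant3w/4+(L-1)\eta=w-\eta\,,\qquad1\leqslant\ell\leqslant L\,.$$

If $k$ of the numbers $p_2,\dots,p_L$ equal one then $0<u_L<w-k\gamma\leqslant2-k/4$. Thus $k\leqslant7$. ∎

**Lemma 7.** *Let $0<\varepsilon\leqslant\min\{1,t-1\}$ and let $R$ be a positive integer. There exists an $8$-doubling list $\Theta$ with*

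$$|\Theta|\leqslant10^5RL^4/\varepsilon$$

*that has the following property. If $B$ is an $R$-doubling list and $X=B+\Theta$ has size at most $\min\{b,2^{L-9}\}$, then the pieces prescribed by $X$ contain at least*

$$\min\{a_i-2|\Theta|,\ (1-\varepsilon)|X|\}$$

*disjoint shares.*

*Proof:* Let $\tau=t-1$, $Q=16L$ and $M=700RL^2/\varepsilon$.

*Rings.* There exist an integer $m\in[M,2M-8]$ and $u_0\in[t-w/2,\,t-w/4]$ such that $mt+8u_0$ is an integer. In the cases (b) and (c), take $m=\lceil M\rceil$ and note that $8u_0$ ranges over an interval of length $2w\geqslant1$.

In the case (a), $u_0$ ranges over $[1,1+\tau/2]$. Let $J=\lceil(M+1)\tau\rceil$ and take

$$m=\lfloor J/\tau\rfloor\,,\qquad u_0=1+(J-m\tau)/8\,.$$

Then $M<m\leqslant M+1+1/\varepsilon$ and $mt+8u_0=m+8+J$.

A *ring with offset $x$* is the translate by $x$ of the list

$$0,\ t,\ \dots,\ mt,\ mt+u_0,\ \dots,\ mt+7u_0\,.$$

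It has $m+8$ entries. Since $u_0\geqslant1$, Lemma 2*(ii)* applies. For any offset, a ring and some whole units yield $m$ shares and eight portions of length $u_0$, with nothing left over. Take $u_\ell,p_\ell$ from Lemma 6 and write $u'_\ell=w-u_\ell$.

*The list.* Let $1\leqslant\ell\leqslant L$ and $0\leqslant q<Q$ be integers. In the case (a), for each pair $(\ell,q)$ the list $\Theta$ contains four rings, with the offsets

$$-u_\ell/2-q\tau/Q\,,\qquad-u'_\ell/2-q\tau/Q\,,\qquad0\,,\qquad0\,.$$

Thus $|\Theta|=64L^2(m+8)$.

In the cases (b) and (c), $\Theta$ consists of one ring with offset zero and, for each pair $(\ell,q)$, of $8R$ copies of the five *spare* entries

$$\pm u_\ell/2-q/Q\,,\qquad\pm u'_\ell/2-q/Q\,,\qquad1/2-2q/Q\,.$$

Thus $|\Theta|=m+8+640RL^2\leqslant2m$.

The bound on $|\Theta|$ holds in all cases. In each ring with offset zero, map $jt$ to $2jt$ for $0\leqslant j\leqslant m/2$. This shows that $\Theta$ is $8$-doubling.

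*Supply of exchanges.* For $0\leqslant k\leqslant|B|$, call the first $k$ entries $x$ of $B$, and all rings in the corresponding lists $x+\Theta$, *active*. For the moment, whole units are drawn from an unlimited supply. The active rings yield shares and some number $r_0\leqslant|X|$ of portions of length $u_0$. It is claimed that $r_0$ exchanges with $(v,v')=(u_\ell,u'_\ell)$ are available for every $\ell$, all on disjoint material.

In the case (a), $r_0=512L^2k$. For an active $x$, the number of integers $0\leqslant j<m$ with $\{x+jt\}<\tau$ equals

$$\lfloor x+(m-1)\tau\rfloor-\lfloor x-\tau\rfloor>m\tau-1\geqslant512L^2\,.$$

For each such $j$ write $\{x+jt\}=q\tau/Q+z$ with $0\leqslant z<\tau/Q<\eta/2$. Consider the first two rings of $x+\Theta$ labelled by $(\ell,q)$. Their shares with the index $j$, counted from zero, begin at $z-u_\ell/2$ and $z-u'_\ell/2$. Hence Lemma 5 applies. Different triples $(x,j,\ell)$ use different shares.

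In the cases (b) and (c), $r_0=8k\leqslant8|B|$. At least $|B|/R$ entries $x$ of $B$, active or not, have distinct doubles $x^*$ in $B$. For each of them write $\{x\}=q/Q+z$ with $0\leqslant z<1/Q\leqslant\eta/2$. Among the spare entries labelled by $(\ell,q)$, those of the first four kinds in $x+\Theta$ and those of the fifth kind in $x^*+\Theta$ are

$$z\pm u_\ell/2\,,\qquad z\pm u'_\ell/2\,,\qquad2z+1/2\,.$$

They provide $8R$ exchanges for each such $x$ and each $\ell$. This proves the claim.

*Rounds.* Before the round $\ell$ there are $r_{\ell-1}$ portions of length $u_{\ell-1}$. Perform $r_\ell=\lfloor r_{\ell-1}/p_\ell\rfloor\leqslant r_0$ exchanges. Join each new portion of length $u'_\ell$ with $p_\ell$ old portions. The result is a share, by (10). The $r_\ell$ new portions of length $u_\ell$ pass to the next round. Fewer than $p_\ell$ old portions remain. Their total length is less than $t$, and they are discarded.

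Since $p_1\cdots p_L\geqslant2^{L-8}>r_0$, the process ends with $r_L=0$. Since at most eight rounds fail to halve the number of portions, $r_1+\dots+r_L\leqslant9r_0$.

Let $\beta(k)$ be the final number of shares. If $\rho$ rings are active then

$$(11)\qquad\beta(k)=m\rho+\kappa\,(r_1+\dots+r_L)\,,$$

where $\kappa=-1,3,1$ in the cases (a), (b), (c), respectively.

The whole units released in the case (a) are returned to the supply. The shares and the discarded portions then exhaust some number $U(k)$ of units, and

$$(12)\qquad U(k)<(\beta(k)+L)\,t\,.$$

*Choice of $k$.* If $U(k)\leqslant b$ then the arrangement can be realized within the $b$ units. Indeed, the cuts that it uses are distinct entries of $X$, and any of the other units can be used whole. Let $k$ be the largest number with $U(k)\leqslant b$. It exists because $U(0)=0$.

Suppose $k<|B|$. Activating one more entry decreases no $r_\ell$, and increases each by no more than it increases $r_0$. By (11), $\beta(k+1)-\beta(k)$ is at most $64L^2m$ in the case (a) and at most $m+24L$ otherwise. It is thus at most $|\Theta|$. Since $U(k+1)>b=a_it$, (12) implies

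$$\beta(k)>a_i-L-|\Theta|\geqslant a_i-2|\Theta|\,.$$

Suppose $k=|B|$. In the case (a), $r_0=8\rho$ and (11) gives

$$\beta(k)/|X|\geqslant(m-72)/(m+8)\geqslant1-80/m\,.$$

In the other cases,

$$\beta(k)/|X|\geqslant m/|\Theta|\geqslant1-(8+640RL^2)/m\,.$$

Both bounds are at least $1-\varepsilon$ because $m\geqslant M$. ∎

**Lemma 8.** *Let $0<F\leqslant a$. For $2\leqslant i\leqslant d$ let $\Theta_i$ be either the progression $0,t_i,2t_i,\dots$ with $\lceil a/F\rceil$ terms or, provided $a_i<a$, the list of Lemma 7 with*

$$\varepsilon=1-a_i/a\,,\qquad R=8^{d-1}\,,\qquad L=\lceil\log_2a\rceil+9\,.$$

*If $|\Theta_2|\cdots|\Theta_d|\leqslant F$ then $K\leqslant b+a+3dF$.*

*Proof:* The choice of $\varepsilon$ is admissible because $t_i-1=(b-a_i)/a_i\geqslant1-a_i/a$. Let $Y=\Theta_2+\dots+\Theta_d$, let $\Theta_1$ be the progression $0,t_1,2t_1,\dots$ with $\lfloor a/|Y|\rfloor$ terms, and let $X=\Theta_1+Y$. Then

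$$a-F\leqslant|X|\leqslant a\leqslant b\,.$$

By Lemma 1, it suffices to find at least $a_i-3F$ disjoint $i$-shares for each $1\leqslant i\leqslant d$.

If $\Theta_i$ is a progression then $X$ is a union of at most $F$ progressions with the difference $t_i$. Shorten or drop some of them so that $\min\{|X|,a_i\}$ terms remain in total. By Lemma 2*(i)*, a progression with $r\geqslant3$ terms yields $r-2$ shares from at most $(r-2)t_i+2\leqslant rt_i$ units. At most $a_it_i=b$ units are needed altogether. The number of shares is at least

$$\min\{|X|,a_i\}-2F\geqslant a_i-3F\,.$$

Otherwise $X=B+\Theta_i$, where $B$ is the sum of the other $d-1$ lists and is $8^{d-1}$-doubling. Lemma 7 applies. Here $a_i-2|\Theta_i|\geqslant a_i-2F$ and $(1-\varepsilon)|X|=a_i|X|/a\geqslant a_i-F$. ∎

## VI. Proofs of the main results

*Proof of Theorem 1:* Assume $c\geqslant K$ and let $E_i=c-b-a_i+2g$. By (8), $c\geqslant b+a-g$, $e_i\leqslant E_i$ and $1\leqslant E_1\leqslant\dots\leqslant E_d$.

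If $E_2\geqslant a/2$ then $E_1\cdots E_d\geqslant(a/2)^{d-1}$, and (3) holds. Otherwise

$$b+a_1+a_2-2g-K\geqslant a-E_2>a/2\,.$$

Lemma 4 gives $(a/2)^{d-1}\leqslant(24g)^dE_1\cdots E_d$, which again implies (3). This proves *(i)*.

For *(ii)*, let $F=(c-b-a)/(3d)$. If $F>a$ then $K\leqslant b+da\leqslant c$ by (2). Assume $F\leqslant a$. In Lemma 8, take the progression if $a-a_i\leqslant F$, and the list of Lemma 7 otherwise. In both cases

$$|\Theta_i|\leqslant\frac{\Lambda a}{F+a-a_i}\,,\qquad\Lambda=2\cdot10^5\cdot8^{d-1}L^4\,.$$

Hence $|\Theta_2|\cdots|\Theta_d|\leqslant F$ as soon as

$$\prod_{i=1}^d(F+a-a_i)\geqslant(\Lambda a)^{d-1}.$$

This follows from (4) for a suitable $C_d$, because $F+a-a_i\geqslant(c-b-a_i)/(3d)$ and $L\leqslant16\ln a$. By Lemma 8, $K\leqslant b+a+3dF=c$. ∎

*Proof of Theorem 2:* Let $F=2a^{1-1/d}$. If $F>a$ then the upper bound follows from $K\leqslant b+da$. Otherwise apply Lemma 8 with progressions only. Its assumption holds because

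$$\lceil a/F\rceil^{d-1}\leqslant(2a/F)^{d-1}=a^{1-1/d}\leqslant F\,.$$

For consecutive sizes, any two have the greatest common divisor at most $d$, so $g\leqslant d!$. When $c=K$, each factor in (3) is at most $K-b-a+d+2g$. Therefore

$$K-b-a\geqslant a^{1-1/d}/(48g)-d-2g\,.\qquad∎$$

*Proof of Corollary 1:* With probability $1-O(1/\ln N)$, any two sizes differ by at least $N/\ln N$ and have the greatest common divisor at most $\ln N$. On this event, $K\geqslant b+a-\ln N$ by (2). Also $a-a_i\geqslant a/\ln N$ for $i\geqslant2$, so Theorem 1*(ii)* gives

$$K\leqslant b+a+C_d(\ln N)^{5d-5}+1\,.$$

This proves the first assertion. The second follows because, with probability tending to one, no size is within $(\ln N)^{5d}$ of the sum of two others. ∎

*Proof of Theorem 3:* Suppose that $K-b-a$ is bounded above along a subsequence, and use the notation of Section IV. By (8) and Lemma 3*(i)*, the number $r$ of threads of $G_1$ can be assumed constant. Orient the threads, and let $\theta\in\mathbb T^r$ collect their constant values of $\lambda_2y_s$.

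For a block $A\in\mathcal A_2$, let the coordinates of $v_A\in\mathbb Z^r$ be the sums of the signs of the edges of $A$ on the individual threads. By (6) and Lemma 3*(ii)*,

$$(13)\qquad\langle v_A,\theta\rangle=\alpha_2\,,\qquad A\in\mathcal A_2\,.$$

Since the signs alternate, $\sum_Av_A\in\{-1,0,1\}^r$. Thus the mean of $v_A$ under the uniform distribution on $\mathcal A_2$ tends to zero.

Let $A$ contain $k_A\geqslant\|v_A\|_1$ edges of the core of $G_1$. If $k_A>k$ then at least half of them have mass at most $\delta=2/(ka_2)$. By Lemma 3*(iii)*, the signed masses along a thread lie in a coset of $(ab)^{-1}\mathbb Z$ and take no value more than $4g$ times. Hence the core has at most $4gr(2\delta ab+1)$ edges of mass at most $\delta$, and

$$\frac1{a_2}\sum_{A\colon\|v_A\|_1>k}\|v_A\|_1\leqslant8gr\Big(\frac{4ab}{k\,a_2^2}+\frac1{a_2}\Big).$$

The upper limit of the right-hand side is $O(1/k)$. The distributions of $v_A$ are therefore uniformly integrable. Along a further subsequence, they converge to a pm on $\mathbb Z^r$ with mean zero.

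The origin lies in the affine hull of the support of this pm. Consequently, there are finitely many points $v^j$ of the support and integers $D_j$ such that

$$\sum_jD_jv^j=0\,,\qquad D\triangleq\sum_jD_j\neq0\,.$$

Eventually every $v^j$ occurs as some $v_A$. Then (13) gives $D\alpha_2=0$. This is impossible, since $D$ is fixed and the order of $\alpha_2$ is at least $a_2/g\to\infty$. ∎

## VII. Example

Let $n=4$ and $(b,a_1,a_2)=(5,4,3)$, so that $g=1$ and $K_0=10$. Nine atoms are known to suffice [10]. Their masses, multiplied by $60$, can be taken as $1,2,3,5,7,8,10,12,12$. The three partitions are

$$\begin{aligned}\mathcal A_0&\colon\quad12\ \mid\ 12\ \mid\ 10,2\ \mid\ 8,3,1\ \mid\ 7,5\,,\\\mathcal A_1&\colon\quad12,3\ \mid\ 12,2,1\ \mid\ 10,5\ \mid\ 8,7\,,\\\mathcal A_2&\colon\quad12,8\ \mid\ 12,7,1\ \mid\ 10,5,3,2\,.\end{aligned}$$

Hence the maximal multi-information for the sizes $3,4,5,9$ equals $\ln60$, contrary to [3, Theorem 4.4].

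The lower bound in (2) equals $8$ and is not attained either. If $K=8$ then $e_1=0$ by (8), while the left-hand side in Lemma 4 equals $2$. Thus $K=9$.

For the sizes $(b,a_1,a_2)=(N+2,N+1,N)$, the bounds in (2) are $2N+2$ and at least $3N$. By Theorem 2, $K=2N+\Theta(\sqrt N)$.
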